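\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}[2]{D_{\mathrm{kl}}\left(#1\,\|\,#2\right)}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\epsilon_n^*}

\title{Privacy Aware Learning in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex risk minimization in $\R^d$ when each of $n$ data owners
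may reveal at most $I^*$ nats to the learner. Duchi, Jordan and Wainwright
showed, for two geometries and a particular family of channels, that this
constraint multiplies the minimax rate by $\sqrt{d/I^*}$. We optimize over
all channels and treat all norms. For $I^*\le1$, the minimax excess risk of
$1$-Lipschitz losses on the unit ball of \emph{any} norm is
$\min\{1,\sqrt{d/(nI^*)}\}$, up to a factor $O(\log^2(2d))$. The general
bound available from earlier work is $d/\sqrt{nI^*}$. For large samples we
determine the rate up to constants in every $K$-convex space and every
$\ell_q$ space. We also find, up to universal constants, the least noisy
unbiased private channel on any symmetric convex set.
\end{abstract}

\section{Introduction}

A learner who is not trusted with data must work from randomized reports.
The less these reports reveal, the more of them are needed. This paper
determines the rate of exchange when disclosure is measured by mutual
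information and the learning problem is convex.

We use the decision-theoretic framework of Duchi, Jordan and
Wainwright~\cite{DJW}. There is a compact convex set $\Theta\subset\R^d$, a
loss $\ell(x,\theta)$ that is convex in $\theta$, and an unknown distribution
$P$. The aim is to minimize over $\Theta$ the risk
\[
  R(\theta):=\E_P[\ell(X,\theta)].
\]
Independent samples $X_1,\dots,X_n\sim P$ are held by $n$ owners. Whatever
the distribution of the data, the learner's observations may carry at most
$I^*$ nats about any one sample.

\subsection{Prior work}

Local privacy began with randomized response~\cite{Warner}. Its effect on
convex risk minimization was quantified in~\cite{DJW}. There each owner sends
an unbiased version of a subgradient, confined to a dilate of the set of
subgradients, through the channel that minimizes the worst-case mutual
information. For losses that are $1$-Lipschitz on a unit ball, Corollaries 1
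and 2 of~\cite{DJW} give the minimax rates for these channels:
\begin{equation}\label{eq:old}
  \frac{\sqrt{d\log(2d)}}{\sqrt{nI^*}}\quad\text{for the $\ell_1$ norm},
  \qquad
  \frac{d}{\sqrt{nI^*}}\quad\text{for the $\ell_\infty$ norm}.
\end{equation}
Each is the non-private rate at sample size $nI^*/d$. The discussion
in~\cite{DJW} asks whether channels restricted by moments, rather than by
their support, give faster rates.

Later work extended the lower bounds to interactive protocols. Duchi and
Rogers~\cite{DR} treat mean estimation under several notions of privacy.
Acharya, Canonne, Mayekar and Tyagi~\cite{ACMT} treat optimization in
$\ell_q$ geometries under differential privacy and bit constraints.

Gradient quantizers~\cite{QSGD,vqSGD,MT} give upper bounds, since a short
message carries little information. The closest to our work are those of
Mayekar and Tyagi~\cite{MT} for $\ell_q$ with $q\ge2$. If their outputs are
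released with small probability, they give the rate $\sqrt{d/(nI^*)}$ for
those norms, up to logarithms. They rely on the coordinate structure of
$\ell_q$. Optimal unbiased channels under differential privacy are studied
in~\cite{AFT,NT}, and general norms in the statistical query model
in~\cite{FGV,LNRW}. For a general norm, the best bound we know of in our
model is $d/\sqrt{nI^*}$. It follows from John's theorem and the Euclidean
mechanism of~\cite{DJW}.

\subsection{Our setting}

We keep the worst-case mutual information guarantee of~\cite{DJW} and place
no other restriction on the channels. Let $\err$ be the resulting minimax
error for $1$-Lipschitz losses on the unit ball of an arbitrary norm. Our
main result is that, for $I^*\le1$ and all $n$,
\begin{equation}\label{eq:main}
  c_\ell\min\left\{1,\sqrt{\frac{d}{nI^*}}\right\}
  \;\le\;\err\;\le\;
  c_u\log^2(2d)\sqrt{\frac{d}{nI^*}}.
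\end{equation}
Without privacy, the rate ranges from $1/\sqrt n$ to $\sqrt{d/n}$ according
to the norm. With privacy, the norm affects only logarithmic factors. For
general $I^*$ and large $n$, privacy adds a term of this size to the
non-private rate, instead of multiplying that rate by $\sqrt{d/I^*}$.

When $nI^*\ge2d^2\log(2d)$, we replace $\log^2(2d)$ by the $K$-convexity
constant of the norm. In the same range, the rate for $\ell_q$ is
$\sqrt{d\min\{q,\log(2d)\}/(nI^*)}$ up to universal constants. This improves
both rates in~\eqref{eq:old}, and it shows that some logarithmic factor
in~\eqref{eq:main} is necessary.

\subsection{Outline and techniques}

The upper bounds use mirror descent, with a new channel at each step matched
to the current Bregman divergence. The main difficulty is to show that a good
channel exists in an arbitrary norm. If none exists, a separating hyperplane
produces a random vector of large norm whose conditional mean is hard to move
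with little information. We rule out such a vector by repeatedly adding
Gaussian noise and taking conditional expectations. The lower bound
in~\eqref{eq:main} embeds a Euclidean problem of half the dimension.

Section~\ref{sec:form} defines the model and Section~\ref{sec:rates} states
the rates. Section~\ref{sec:channels} describes the channels, and
Section~\ref{sec:proofs} derives the rates from them.
Section~\ref{sec:disc} lists what remains open. The appendices contain the
other proofs and the classical results that we use.

\paragraph{Notation}
A norm $\norm{\cdot}$ has unit ball $\B$, dual norm $\norm{\cdot}_*$ and dual
ball $\B_*$. The unit $\ell_q$ ball is $\B_q$. The letters $\xi,\xi',\xi_i$
denote independent standard Gaussian vectors. For a compact set $C$, put
\[
  h_C(y):=\max_{g\in C}\ip{y}{g},\qquad
  w(C):=\E\,h_C(\xi),\qquad
  \rad(C):=\max_{g\in C}\norm{g}_2 .
\]
We write $D^*$ for the convex conjugate of $D$, $\odot$ for the
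coordinatewise product, and $\mathrm{Id}$ for the identity matrix. The
constants $c_\ell,c_u,c_1,c_2,c_3$ are positive and universal, and $\asymp$
is equality up to such constants. Throughout, $N:=nI^*$.

\section{Problem Formulation}\label{sec:form}

\subsection{Communication protocol}

A protocol has finitely many rounds. In each round the method selects an
owner, who sends a message computed from her sample, her private coins and
the earlier messages. An owner may be selected more than once. The
\emph{transcript} $\Tr$ consists of the method's coins, which are public, and
all the messages. The estimate $\widehat\theta\in\Theta$ is a function of
$\Tr$. Our lower bounds hold for all such protocols.

A protocol is \emph{one-pass} if the owners speak once each, in order, as
follows:
\begin{itemize}
\item the method announces a point $\theta_i\in\Theta$ and a channel $Q_i$;
\item owner $i$ computes $g_i\in\partial\ell(X_i,\theta_i)$;
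\item she sends one draw from $Q_i(\cdot\mid g_i)$.
\end{itemize}
This is the protocol of~\cite{DJW}, except that the channel may depend on the
past.

\subsection{Local privacy}

\begin{definition}
A protocol is \emph{$I^*$-private} if $I(X_i;\Tr)\le I^*$ for every $i$ and
every product distribution of $(X_1,\dots,X_n)$. A channel $Q$ \emph{leaks at
most $b$} if some reference distribution $Q_0$ satisfies
$\kl{Q(\cdot\mid g)}{Q_0}\le b$ for every input $g$.
\end{definition}

If a channel leaks at most $b$, then its input and output have mutual
information at most $b$ under every input distribution. This is the guarantee
required in~\cite{DJW}. A one-pass protocol whose channels each leak at most
$I^*$ is $I^*$-private.

\subsection{Minimax error}

Let $C\ne\{0\}$ be compact, convex and symmetric about the origin. Let
$\mathfrak L(C)$ be the class of measurable losses, on arbitrary sample
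spaces, such that $\ell(x,\cdot)$ is convex on $\R^d$ with all subgradients
in $C$. Subtracting $\ell(x,0)$ makes every risk finite and does not affect
differences of risks. Define
\[
  \err(C,\Theta,I^*):=\sup_{\ell\in\mathfrak L(C)}\ \inf\ \sup_P\
  \Big\{\E R(\widehat\theta)-\min_{\theta\in\Theta}R(\theta)\Big\},
\]
where the infimum is over $I^*$-private protocols and estimates. The
non-private error is $\err(C,\Theta,\infty)$. Our algorithms use $\ell$ only
through subgradients. All our results therefore also hold with the supremum
over $\ell$ inside the infimum, as in~\cite{DJW}.

\section{Optimal Learning Rates and Tradeoffs}\label{sec:rates}

\subsection{Families of loss functions and stochastic gradient methods}

The class $\mathfrak L(L\B_*)$ consists of the convex losses that are
$L$-Lipschitz for $\norm{\cdot}$. It contains the hinge and logistic losses
with covariates in $L\B_*$. One parameter of the norm enters our bounds.

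\begin{definition}
The (Gaussian) \emph{$K$-convexity constant} $\K$ is the least number such
that
\[
  \E\norm{A\xi}^2\le\K^2\,\E\norm{f(\xi)}^2,\qquad A:=\E[f(\xi)\xi^\top],
\]
for all $k$ and all square-integrable $f:\R^k\to\R^d$.
\end{definition}

Pisier proved that $1\le\K\le c_u\log(2d)$ for every norm on
$\R^d$~\cite[Chapter 2]{PisierBook}. He also proved that $\K$ is bounded
independently of the dimension in spaces of nontrivial type~\cite{Pisier82}.
Examples are the $\ell_q$ and Schatten-$q$ spaces for fixed $1<q<\infty$,
together with their subspaces and quotients.

We use mirror descent in its dual form. A \emph{potential} for $\Theta$ is a
differentiable convex function $\Phi\ge h_\Theta$ with
$\nabla\Phi(y)\in\Theta$ for all $y$. Its Bregman divergence at $y$ is
\[
  D_y(z):=\Phi(y+z)-\Phi(y)-\ip{\nabla\Phi(y)}{z}.
\]
A \emph{finite channel} has a finite output alphabet and a decoder that maps
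each output to a vector in $\R^d$. We write $Z$ for the decoded output.

\begin{lemma}\label{lem:md}
Let $\Phi$ be a potential for $\Theta$ and let $\eta,\beta>0$. Suppose that
for every $y$ some finite channel on $C$ leaks at most $5$ and satisfies
\[
  \E[Z\mid g]=\eta g,\qquad \E[D_y(Z)\mid g]\le\beta\qquad\text{for all }g\in C.
\]
Let $\ell\in\mathfrak L(C)$.
\begin{enumerate}
\item[(a)] If $I^*\le1$, a one-pass protocol whose channels leak at most
$I^*$ achieves
\begin{equation}\label{eq:md}
  \E R(\widehat\theta)-\min_\Theta R\le\frac{5\Phi(0)}{\eta N}+\frac{\beta}{\eta}.
\end{equation}
\item[(b)] For every $I^*>0$, an $I^*$-private protocol
achieves~\eqref{eq:md} with the empirical risk in place of $R$,
conditionally on the data.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:md}.

\subsection{Minimax error bounds under privacy}

\subsubsection{Minimax errors in an arbitrary norm}

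\begin{theorem}\label{thm:main}
For every norm on $\R^d$, every $n\ge1$ and every $0<I^*\le1$,
\[
  c_\ell\,rL\min\left\{1,\sqrt{\frac{d}{nI^*}}\right\}
  \le\err(L\B_*,r\B,I^*)
  \le c_u\,rL\,\K\log(2d)\sqrt{\frac{d}{nI^*}}.
\]
The lower bound holds for all $I^*>0$. The upper bound is attained by a
one-pass protocol, and it holds for every compact convex $\Theta\subset r\B$.
\end{theorem}

For larger samples we can remove the factor $\log(2d)$. Call a norm
\emph{unconditional} if it is invariant under changes of sign of the
coordinates. For such a norm, put
\[
  \Gs:=\max_{\theta\in\B}\E\norm{\theta\odot\xi}\le\E\norm{\xi}_\infty\le\sqrt{2\log(2d)}.
\]

\begin{theorem}\label{thm:large}
Let $I^*\le1$ and $nI^*\ge2d^2\log(2d)$.
\begin{enumerate}
\item[(a)] For every norm,
$\err(L\B_*,r\B,I^*)\le c_u\,rL\,\K\sqrt{d/(nI^*)}$.
\item[(b)] For every unconditional norm, the same bound holds with $\Gs$ in
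place of $\K$.
\end{enumerate}
Both bounds are attained by one-pass protocols.
\end{theorem}

\paragraph{Remarks}
Whenever $\K$ or $\Gs$ is bounded, the two theorems determine the
large-sample rate up to constants. For the Schatten-$q$ norm on $m\times m$
matrices with $1<q<\infty$, it is $rLm/\sqrt{nI^*}$, with constants depending
only on $q$.

Theorem~\ref{thm:main} also bounds communication. Given shared randomness, a
finite channel that leaks $O(1)$ can be simulated with $O(1)$ expected
bits~\cite{HJMR}. Hence, in any norm, excess risk $\varepsilon rL$ can be
reached with $O(d\log^4(2d)/\varepsilon^2)$ expected bits sent by all the
owners together.

The next result covers all privacy levels.

\begin{corollary}\label{cor:add}
Let $e_n:=\err(\B_*,\B,\infty)$. For every norm, every $n$ and every $I^*>0$,
\[
  c_\ell\left(e_n+\min\left\{1,\sqrt{\frac{d}{nI^*}}\right\}\right)
  \le\err(\B_*,\B,I^*)\le
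  c_u\left(e_n+\K\log(2d)\sqrt{\frac{d}{nI^*}}+\frac{d\log(2n)}{n}\right).
\]
The last term may be dropped when $n\ge d^2\log^2(2n)$.
\end{corollary}

\subsubsection{Minimax errors for general sets of subgradients}

We next allow the set of subgradients to be unrelated to the domain.

\begin{theorem}\label{thm:width}
Let $2\le q\le\infty$. If $q>2$, assume that $C$ is invariant under
permutations and sign changes of the coordinates. For every $I^*>0$ with
$nI^*\ge d^{3/2}\rad(C)/w(C)$,
\[
  c_\ell\,\frac{r\,d^{\frac12-\frac1q}}{\sqrt n}\cdot\frac{w(C)}{\sqrt{I^*}}
  \le\err(C,r\B_q,I^*)\le
  c_u\,\frac{r\,d^{\frac12-\frac1q}}{\sqrt n}
  \left(\rad(C)+\frac{w(C)}{\sqrt{I^*}}\right).
\]
The upper bound holds for all $n$ and is attained by a one-pass protocol.
\end{theorem}

We always have $\rad(C)\le\sqrt{\pi/2}\,w(C)$. So the bounds match when
$I^*\le1$, and more generally when $I^*\le2w(C)^2/\rad(C)^2$. Above this
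level, the upper bound is that of non-private stochastic gradient descent.

\begin{corollary}\label{cor:lq}
Let $1\le q\le\infty$, $1/p+1/q=1$, $I^*\le1$ and $nI^*\ge2d^2\log(2d)$. Then
\[
  \err(L\B_p,r\B_q,I^*)\asymp rL\sqrt{\frac{d\,\min\{q,\log(2d)\}}{nI^*}}.
\]
\end{corollary}

\paragraph{Remarks}
Compared with~\eqref{eq:old}, the gain is $\sqrt{\log(2d)}$ at $q=1$ and
$\sqrt{d/\log(2d)}$ at $q=\infty$, and no protocol gains more. This does not
contradict~\cite{DJW}, whose lower bounds concern the channels fixed there.
At $q=\infty$ the upper bound is elementary: round the subgradient to a
signed basis vector as in~\cite{MT}, and release it with probability of order
$I^*/\log(2d)$. Under $\alpha$-differential privacy with $\alpha\le1$, the
rate for that problem is $rLd/\sqrt{n\alpha^2}$~\cite{DJW,ACMT}. The informal
correspondence $I^*\approx\alpha^2$ can thus fail by a power of $d$.

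\section{Optimal privacy-preserving distributions}\label{sec:channels}

Lemma~\ref{lem:md} calls for unbiased channels that leak little and have
small expected cost under a convex function $D$. We give a general criterion
for their existence and then treat two costs. The proofs are in
Appendix~\ref{app:channels}.

\subsection{A general criterion}

\begin{proposition}\label{prop:dual}
Let $\mathcal G\subset\R^d$ be finite, let $D:\R^d\to[0,\infty)$ be convex
with $D(0)=0$, and let $\lambda,\eta,v>0$. At least one of the following
holds.
\begin{enumerate}
\item[(i)] There are a finite channel $Q$ and a distribution $Q_0$ such that,
for all $g\in\mathcal G$,
\[
  \E[Z\mid g]=\eta g,\qquad
  \E[D(Z)\mid g]+\lambda\kl{Q(\cdot\mid g)}{Q_0}\le v .
\]
\item[(ii)] There are a random element $G$ of $\mathcal G$ and a vector
$M=m(G)$ such that $\Delta:=\eta\,\E\ip{M}{G}-v$ is nonnegative and
\begin{equation}\label{eq:dual}
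  \E\,D^*(\E[M\mid U])\le\lambda I(G;U)+\Delta
\end{equation}
for every random vector $U$ jointly distributed with $G$.
\end{enumerate}
\end{proposition}

Passing from a mirror descent cost to an inequality for conditional means is
in the spirit of Lattimore and Gy\"orgy~\cite{LG}.

\subsection{Specific channels}

Fix a norm and a compact convex $\Theta\subset\B$. By Fact~\ref{fact:ell} in
Appendix~\ref{app:background}, we may choose linear coordinates in which
\begin{equation}\label{eq:position}
  \E\norm{\xi}\le\K,\qquad \E\norm{\xi}_*\le d .
\end{equation}
As in~\cite{ALST}, we smooth the support function:
\begin{equation}\label{eq:smooth}
  \Phi_\sigma(y):=\E\,h_\Theta(y+\sigma\xi),\qquad\Phi:=\Phi_1 .
\end{equation}
Then $\Phi$ is a potential and $\Phi(0)\le d$. Gaussian integration by parts
gives
$\nabla^2\Phi_\sigma(y)=\sigma^{-1}\E[\nabla h_\Theta(y+\sigma\xi)\xi^\top]$.
Since $\nabla h_\Theta\in\B$ almost everywhere,
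\begin{equation}\label{eq:hess}
  \E\norm{\nabla^2\Phi_\sigma(y)\,\xi}\le\K/\sigma\qquad\text{for all }y.
\end{equation}

\begin{theorem}\label{thm:channel}
Assume~\eqref{eq:position}. Let $0<\lambda\le1/4$,
$J:=\lceil\log_2(2d)\rceil$ and $\eta:=\sqrt\lambda/(20\K J)$. For the
potential~\eqref{eq:smooth} and every $y$, some finite channel on $\B_*$
leaks at most $2$ and satisfies
\[
  \E[Z\mid g]=\eta g,\qquad\E[D_y(Z)\mid g]\le2\lambda\qquad\text{for all }g\in\B_*.
\]
\end{theorem}

For a quadratic cost we determine the optimum on every set $C$.

\begin{theorem}\label{thm:chain}
Let $C\subset\R^d$ be compact, convex and symmetric.
\begin{enumerate}
\item[(a)] Put $W:=c_2w(C)$. Some finite channel on $C$ leaks at most $5$ and
satisfies
\[
  \E[Z\mid g]=g,\qquad\E[\norm{Z}_2^2\mid g]\le W^2,\qquad
  \norm{Z}_2\le2\sqrt d\,W .
\]
\item[(b)] For every $I^*>0$,
\[
  \inf_Q\ \sup_{g\in C}\ \E[\norm{Z}_2^2\mid g]\asymp\rad(C)^2+\frac{w(C)^2}{I^*},
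\]
where $Q$ ranges over unbiased channels whose mutual information is at most
$I^*$ under every input distribution. The upper bound is attained by a
channel that leaks at most $I^*$.
\end{enumerate}
\end{theorem}

Part (b) answers the question of~\cite{DJW} about moment constraints in the
case of the second moment. The channel reports one randomly chosen link of a
generic chain. It combines the reading of majorizing measures as
codes~\cite{CR} with single-term debiasing~\cite{RG}.

\section{Proofs of Statistical Rates}\label{sec:proofs}

By scaling, we take $r=L=1$.

\subsection{Reduction to Euclidean estimation}

Two lemmas underlie the lower bounds. The first reduces every norm to the
Euclidean one.

\begin{lemma}\label{lem:qs}
For every norm on $\R^d$ there is $k\ge d/2$ such that
$\err(\B_*,\B,I^*)\ge\frac12\err(\B_2^k,c_3\B_2^k,I^*)$, where $\B_2^k$ is
the Euclidean unit ball of $\R^k$.
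\end{lemma}
\begin{proof}
Take $F$ and $\Pi$ from Fact~\ref{fact:qs}, and let
$S:=\{u\in\B\cap F:\norm{\Pi u}_2\le c_3\}$. Then $S$ is compact and convex,
and $\Pi S=c_3\B_2^k$. Given $\ell\in\mathfrak L(\B_2^k)$, the function
$u\mapsto\ell(x,\Pi u)$ is $1$-Lipschitz on $F$ for $\norm{\cdot}$. Hence
\[
  \bar\ell(x,\theta):=\min_{u\in S}\{\ell(x,\Pi u)+\norm{\theta-u}\}
\]
is convex, $1$-Lipschitz, and equal to $\ell(x,\Pi\theta)$ on $S$. With
distance measured in $\norm{\cdot}$, the loss
$\tilde\ell:=\frac12(\bar\ell+\dist(\cdot,S))$ belongs to
$\mathfrak L(\B_*)$.

Let $u(\theta)$ be a measurable choice of nearest point in $S$. The Lipschitz
property gives $2\tilde\ell(x,\theta)\ge\ell(x,\Pi u(\theta))$, with equality
on $S$. So the excess risk of $\Pi u(\widehat\theta)$ for $\ell$ is at most
twice that of $\widehat\theta$ for $\tilde\ell$.
\end{proof}

The second lemma limits what a transcript reveals about Gaussian noise. It is
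a form of the Fisher information bounds in~\cite{BHO,BO}, and we prove it in
Appendix~\ref{app:info}.

\begin{lemma}\label{lem:info}
Let $X_1,\dots,X_n$ be independent, and let each $\xi_i$ be a standard
Gaussian vector that is a function of $X_i$. Every $I^*$-private protocol
satisfies $\E\norm{\E[\sum_i\xi_i\mid\Tr]}_2^2\le2N$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

If $N<4d$, the upper bound holds because every point has excess risk at most
$2$. Otherwise apply Theorem~\ref{thm:channel} with $\lambda=d/N$.
Lemma~\ref{lem:md}(a) bounds the excess risk by
\begin{equation}\label{eq:opt}
  \frac{5d}{\eta N}+\frac{2\lambda}{\eta}=\frac{7\lambda}{\eta}=140\,\K J\sqrt{d/N}.
\end{equation}

For the lower bound we use Lemma~\ref{lem:qs} and Theorem~\ref{thm:width},
which is proved independently below. Since $w(\B_2^k)\ge\sqrt{2k/\pi}$, that
theorem gives a bound of order $\sqrt{k/N}$ for $N\ge2k$. If $N<2k$, raising
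$I^*$ to $2k/n$ can only decrease the error, so the error is at least a
constant.\qed

\subsection{Proof of Theorem~\ref{thm:large}}

We construct a potential with $\Phi(0)\le d$ and, for each $y$, a positive
definite matrix $H$ such that
\begin{equation}\label{eq:local}
  \E\|H^{1/2}\xi\|\le\kappa,\qquad
  D_y(z)\le2z^\top Hz\quad\text{whenever}\quad z^\top Hz\le\frac1{9\log(2d)} .
\end{equation}
Here $\kappa=2\K$ in part (a) and $\kappa=3\Gs$ in part (b).

This suffices. The set $H^{1/2}\B_*$ has width
$\E\|H^{1/2}\xi\|\le\kappa$. Pass $H^{1/2}g$ through the channel of
Theorem~\ref{thm:chain}(a) for this set, and multiply the output by
$\eta H^{-1/2}$, where $\eta:=\sqrt{d/N}/(6c_2\kappa)$. The result $Z$ has
mean $\eta g$ and satisfies $Z^\top HZ\le d^2/(9N)\le1/(9\log(2d))$. Thus
$\E[D_y(Z)\mid g]\le2\eta^2c_2^2\kappa^2$, and Lemma~\ref{lem:md}(a) gives
excess risk at most $31c_2\kappa\sqrt{d/N}$.

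\paragraph{Part (a)}
Use the potential~\eqref{eq:smooth} and $H:=\mathrm{Id}+\nabla^2\Phi(y)$.
Since $H\preceq H^2$, the vector $H\xi$ is distributed as $H^{1/2}\xi$ plus
an independent centered Gaussian. Jensen's inequality, \eqref{eq:position}
and~\eqref{eq:hess} give $\E\|H^{1/2}\xi\|\le\E\norm{H\xi}\le2\K$.

Fix a Euclidean unit vector $u$ and put $f(t):=\Phi(y+tu)$. Then $f$ is the
convolution of the standard normal density $\phi$ with a convex function.
That function has Lipschitz constant at most $\norm{u}_*\le\sqrt{\pi/2}\,d$,
by~\eqref{eq:op} and~\eqref{eq:position}. Hence
$f''(t)=\int\phi(t-s)\,\nu(ds)$ for a positive measure $\nu$ of mass at most
$\sqrt{2\pi}\,d$.

Let $b:=1+\sqrt{2\log(2d)}\le3\sqrt{\log(2d)}$, and let $|t|\le1/b$. For
$|s|\le b$ we have $\phi(t-s)\le e\phi(s)$. For $|s|>b$ we have
$\phi(t-s)\le\phi(b-1)=1/(2d\sqrt{2\pi})$. Therefore
$f''(t)\le ef''(0)+\frac12$. Integrating twice gives $D_y(z)\le2z^\top Hz$
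for $\norm{z}_2\le1/b$. Since $H\succeq\mathrm{Id}$, this
proves~\eqref{eq:local}.

\paragraph{Part (b)}
As in Lozanovskii's factorization, let $a$ maximize $\prod_ja_j$ over the
positive vectors of $\B$. First-order optimality gives
$\sum_j|\theta_j|/a_j\le d$ on $\B$. Define
\[
  \Phi(y):=\max_{u,v\ge0,\ u+v\in\B}\Big\{\ip{y}{u-v}
  +\sum_j\log(1+u_j/a_j)+\sum_j\log(1+v_j/a_j)\Big\}.
\]
The maximizer $(u,v)$ is unique, and $\nabla\Phi(y)=u-v\in\B$. Taking
positive and negative parts shows that $\Phi\ge h_\B$. Also $\Phi(0)\le d$,
because $\log(1+t)\le t$.

For $|s|\le1/2$, let
\[
  \chi(s):=\sup_{t>0}\{s(t-1)-(t-1-\log t)\}=-\log(1-s)-s\le s^2 .
\]
By first-order optimality, the objective at any feasible $(u',v')$ is at most
$\Phi(y)$ minus the sum of the $2d$ terms $t-1-\log t$. Here $t$ runs over
the ratios $(u_j'+a_j)/(u_j+a_j)$ and $(v_j'+a_j)/(v_j+a_j)$. Add
$\ip{z}{u'-v'}$ and maximize over each ratio separately. With
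$H^{1/2}:=\operatorname{diag}(u+v+2a)$, we obtain
\[
  D_y(z)\le\sum_j\big[\chi(z_j(u_j+a_j))+\chi(-z_j(v_j+a_j))\big]\le z^\top Hz
\]
whenever $z^\top Hz\le1/4$. Finally $\norm{u+v+2a}\le3$, so
$\E\|H^{1/2}\xi\|\le3\Gs$.\qed

\subsection{Proof of Theorem~\ref{thm:width}}

Put $\rho:=d^{1/2-1/q}$, so that $\B_q\subset\rho\B_2$. With unbiased
gradients of second moment at most $B^2$, projected stochastic gradient
descent has error $O(\rho B/\sqrt n)$~\cite{NJLS}. The upper bound thus
follows from Theorem~\ref{thm:chain}(b). We turn to the lower bound, and
write $w=w(C)$.

\subsubsection{Constructing the losses}

Let $f:=\nabla h_C$ where this gradient exists, and $f:=0$ elsewhere. The map
$f$ is odd and takes values in $C$. We use the loss
$\ell(x,\theta):=-\ip{f(x)}{\theta}$ for $x\in\R^d$.

The matrix $A:=\E[f(\xi)\xi^\top]$ is the Hessian at $0$ of
$y\mapsto\E h_C(y+\xi)$. It is therefore positive semidefinite, and its trace
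is $w$. If $q=2$, rotate so that $A=\operatorname{diag}(a_j)$. If $q>2$, the
invariance of $C$ forces $A=(w/d)\mathrm{Id}$. Put
\[
  \tau_j^2:=\frac{w}{100Na_j}\quad\text{if }a_j\ge\frac{w}{2d},
  \qquad\tau_j:=0\quad\text{otherwise}.
\]
Since $w\le\sqrt d\rad(C)$, the hypothesis gives $N\ge d$. Hence
$\tau_j^2\le d/(50N)\le1/50$.

Draw a standard Gaussian vector $V$, and let the data be
\[
  X_{ij}:=\tau_jV_j+(1-\tau_j^2)^{1/2}\xi_{ij}.
\]
Given $V$, the samples are i.i.d., and the risk is $-\ip{\mu}{\theta}$ with
$\mu:=\E[f(X_1)\mid V]$.

Expand $f$ in Hermite polynomials. Conditioning on $V$ multiplies the term of
multi-index $\nu$ by $\prod_j\tau_j^{\nu_j}$, and only odd degrees occur. So
$\mu=\mu_1+\mu'$, where $\mu_1:=(a_j\tau_jV_j)_j$ and
\begin{equation}\label{eq:hermite}
  \sigma^2:=\E\norm{\mu_1}_2^2\ge\frac{w^2}{200N},\qquad
  \E\norm{\mu'}_2^2\le\Big(\frac{d}{50N}\Big)^3\rad(C)^2\le\frac{\sigma^2}{625}.
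\end{equation}
The first bound holds because the $a_j$ with $\tau_j\neq0$ sum to at least
$w/2$. The last one uses $N^2\ge d^3\rad(C)^2/w^2$.

\subsubsection{Bounding the information}

The variable $V_j-\tau_j(1-\tau_j^2)^{-1/2}\sum_i\xi_{ij}$ is jointly
Gaussian with the data and uncorrelated with them. It is therefore
independent of $\Tr$, and
\[
  \E[\mu_{1,j}\mid\Tr]=\frac{a_j\tau_j^2}{(1-\tau_j^2)^{1/2}}\,
  \E\Big[\sum_i\xi_{ij}\,\Big|\,\Tr\Big].
\]
Apply Lemma~\ref{lem:info} conditionally on $V$, and then Jensen's
inequality. This gives
\begin{equation}\label{eq:posterior}
  \E\norm{\E[\mu_1\mid\Tr]}_2^2\le\frac{50}{49}\Big(\frac{w}{100N}\Big)^2\,2N\le\frac{\sigma^2}{16}.
\end{equation}

\subsubsection{Bounding the Bayes risk}

Let $p\le2$ be conjugate to $q$, so that $\norm{\cdot}_p\le\rho\norm{\cdot}_2$.
We have $\E\norm{\mu_1}_p\ge\rho\sigma/\sqrt3$. For $q=2$ this follows from
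$\E\norm{\mu_1}_2^4\le3\sigma^4$ and H\"older's inequality. For $q>2$ the
coordinates of $\mu_1$ are i.i.d.\ Gaussian, and it follows from
$\norm{\cdot}_p\ge d^{1/p-1}\norm{\cdot}_1$. By~\eqref{eq:hermite}
and~\eqref{eq:posterior}, the average excess risk of any estimate is at least
\[
  \E\norm{\mu}_p-\E\norm{\E[\mu\mid\Tr]}_p
  \ge\rho\sigma\Big(\frac1{\sqrt3}-\frac14-\frac2{25}\Big)
  \ge\frac{\rho\,w}{5\sqrt{200N}}.
\]
This is the claimed lower bound.\qed

\subsection{Proof of Corollary~\ref{cor:add}}

The lower bound follows from Theorem~\ref{thm:main} and monotonicity in
$I^*$. For the upper bound, let $s_i$ be independent uniform signs, and set
\[
  \mathcal R_n:=\max_{g_1,\dots,g_n\in\B_*}\E\Big\|\frac1n\sum_is_ig_i\Big\|_*\ge\frac1{\sqrt{3n}}.
\]

We first check the standard bound $e_n\ge\mathcal R_n/8$. List each
maximizing $g_i$ eight times, as $g'_1,\dots,g'_{8n}$. Let $P$ be uniform on
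the pairs $(k,s_k)$ for $k\le8n$, with loss $-s_k\ip{g'_k}{\theta}$. A sum of
eight signs has mean absolute value at least $2$. By Jensen's inequality, the
minimal risk thus has mean at most $-\mathcal R_n/4$. The sample reveals at
most $n$ signs, so the mean risk of any estimate is at least
$-\mathcal R_n/8$.

Let $\widehat R$ be the empirical risk, and let $\theta^*$ minimize $R$ on
$\B$. By Lemma~\ref{lem:md}(b) and~\eqref{eq:opt}, some $I^*$-private
protocol has
$\E[\widehat R(\widehat\theta)-\widehat R(\theta^*)]\le140\K J\sqrt{d/N}$.
(This is trivial if $N<4d$.) We pass to the population risk by the argument
of Carmon, Livni and Yehudayoff~\cite{CLY}.

Subdifferentiation commutes with expectation. So there is a measurable
$g(x)\in\partial\ell(x,\theta^*)$ whose mean $\bar g$ satisfies
$\ip{\bar g}{\theta-\theta^*}\ge0$ on $\B$. The remainder
\[
  b(x,\theta):=\ell(x,\theta)-\ell(x,\theta^*)-\ip{g(x)}{\theta-\theta^*}
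\]
lies in $[0,4]$ and is $2$-Lipschitz on $\B$. Use bars for population means
and hats for sample means. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have
$\E\exp\{\frac n8(\bar b(\theta)-2\hat b(\theta))\}\le1$ for each $\theta$. A
$1/n$-net of $\B$ with at most $(3n)^d$ points then gives
\[
  \E\sup_{\B}(\bar b-2\hat b)\le\frac{8d\log(3n)+6}{n}.
\]
Moreover, for every $\theta\in\B$,
\[
  R(\theta)-R(\theta^*)\le2\ip{\bar g}{\theta-\theta^*}+\bar b(\theta)
  \le2\big(\widehat R(\theta)-\widehat R(\theta^*)\big)
  +4\norm{\hat g-\bar g}_*+\sup_{\B}(\bar b-2\hat b).
\]
Symmetrization gives $\E\norm{\hat g-\bar g}_*\le2\mathcal R_n\le16e_n$,
which proves the upper bound. The final claim follows from
$e_n\ge1/(8\sqrt{3n})$.\qed

\subsection{Proof of Corollary~\ref{cor:lq}}

For $q<\infty$ we have
$\E\norm{\theta\odot\xi}_q\le(\E\norm{\theta\odot\xi}_q^q)^{1/q}\le\sqrt q\norm{\theta}_q$.
Hence $\Gs^2\le\min\{q,2\log(2d)\}$, and Theorem~\ref{thm:large}(b) gives the
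upper bound. For $q\le2$ the lower bound is that of Theorem~\ref{thm:main}.
For $q>2$ it follows from Theorem~\ref{thm:width} and the standard estimate
$w(\B_p)=\E\norm{\xi}_q\asymp d^{1/q}\sqrt{\min\{q,\log(2d)\}}$.\qed

\section{Discussion}\label{sec:disc}

Under a mutual information constraint, convex learning requires about
$d/\varepsilon^2$ nats in total, whatever the norm. We have not determined
the exact logarithmic factor for the hardest norm. For large samples it lies
between $\sqrt{\log(2d)}$ and $\log(2d)$ in the error. We also do not know
whether the additional logarithm in Theorem~\ref{thm:main} is ever needed.

Our results are information-theoretic. The channel of
Theorem~\ref{thm:channel} comes from a separation argument over exponentially
many inputs, and an efficient construction would be useful. Our channels also
exploit the fact that mutual information is an average: they may reveal much
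on rare occasions. The comparison after Corollary~\ref{cor:lq} shows that the
same rates cannot hold under differential privacy.

\appendix

\section{Calculation of the Information Bound}\label{app:info}

We prove Lemma~\ref{lem:info}. Consider the $n$ pairs formed by an owner's
sample and her private coins. They are independent at the start. Each message
is a function of the past transcript and of one pair. By induction on the
rounds, the pairs remain independent given $\Tr$.

Put $m_i:=\E[\xi_i\mid\Tr]$. For $i\ne k$, conditional independence gives
$\E\ip{m_i}{m_k}=\E\ip{\xi_i}{\xi_k}=0$. Apply the Donsker--Varadhan
inequality to linear functions. It shows that a distribution with mean $m$
has divergence at least $\norm{m}_2^2/2$ from the standard Gaussian. Hence
$\E\norm{m_i}_2^2\le2I(\xi_i;\Tr)\le2I^*$. Summing over $i$ proves the
lemma.\qed

\section{Achievability by Stochastic Mirror Descent}\label{app:md}

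We prove Lemma~\ref{lem:md}. In part (a) there are $T:=n$ rounds, and round
$t$ belongs to owner $t$. In part (b) there are $T:=\lceil N/5\rceil$ rounds,
each assigned to an independent uniformly random owner. In both cases put
$\omega:=N/(5T)\le1$.

Start from $y_1=0$. In round $t$ the method announces
$\theta_t:=\nabla\Phi(y_t)$, and the owner computes a subgradient $g_t$ at
this point. With probability $\omega$ she passes $-g_t$ through the channel
for $y_t$, producing $Z_t$. Otherwise she sends a blank symbol, and $Z_t:=0$.
The method sets $y_{t+1}:=y_t+Z_t$, and finally returns
$\widehat\theta:=T^{-1}\sum_t\theta_t$. Only finitely many values of $y_t$
can occur, so the choice of channels is measurable.

Mix the reference distribution with the blank symbol in the same proportions.
This shows that each round leaks at most $5\omega$, which equals $I^*$ in
part (a). In part (b), fix the data and compare the transcript with the one
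in which owner $i$ always draws from the mixed reference. The law of the
latter does not depend on $X_i$. By the chain rule, the divergence between
the two is at most $5\omega T/n=I^*$. Thus
$I(X_i;\Tr)\le I(X_i;\Tr\mid(X_k)_{k\ne i})\le I^*$.

For $\theta\in\Theta$, the definition of a potential gives
\[
  \sum_t\ip{Z_t}{\theta}\le\Phi(y_{T+1})
  =\Phi(0)+\sum_t\ip{Z_t}{\theta_t}+\sum_tD_{y_t}(Z_t).
\]
Taking expectations yields
$\omega\eta\sum_t\E\ip{g_t}{\theta_t-\theta}\le\Phi(0)+\omega T\beta$. Given
the past, the mean of $g_t$ is a subgradient at $\theta_t$ of the risk in
part (a), and of the empirical risk in part (b). Convexity and
$\omega T=N/5$ now give~\eqref{eq:md}.\qed

\section{Background on Gaussian Measures and Normed Spaces}\label{app:background}

We use four classical theorems, and two elementary observations.

\begin{fact}[{Figiel and Tomczak-Jaegermann~\cite{FT};
see~\cite[Chapter 3]{PisierBook}}]\label{fact:ell}
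For every norm on $\R^d$ there is an invertible matrix $A$ with
$\E\norm{A\xi}\cdot\E\|A^{-\top}\xi\|_*\le d\,\K$.
\end{fact}

\begin{fact}[{Maurey and Pisier~\cite[Theorem 2.2]{Pisier86}}]\label{fact:mp}
For every norm and every smooth Lipschitz map $f:\R^d\to\R^d$ with Jacobian
$\nabla f$, we have
$\E\norm{f(\xi)-\E f(\xi)}\le\frac\pi2\E\norm{\nabla f(\xi)\xi'}$.
\end{fact}

\begin{fact}[Milman~\cite{Milman}]\label{fact:qs}
For every norm on $\R^d$ there are an integer $k\ge d/2$, a subspace $F$ and
a linear map $\Pi:F\to\R^k$ with
$c_3\B_2^k\subset\Pi(\B\cap F)\subset\B_2^k$.
\end{fact}

\begin{fact}[{Talagrand~\cite[Chapter 2]{Talagrand}}]\label{fact:mm}
For every compact $C\subset\R^d$ there are sets $C_k\subset C$ with
$|C_0|=1$ and $|C_k|\le2^{2^k}$ such that, in Euclidean distance,
$\sum_{k\ge0}2^{k/2}\dist(g,C_k)\le c_1w(C)$ for all $g\in C$.
\end{fact}

First, the identity
$\E[\xi\operatorname{sign}\ip{\xi}{z}]=\sqrt{2/\pi}\,z/\norm{z}_2$ shows that
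for every matrix $A$ and every seminorm,
\begin{equation}\label{eq:op}
  \norm{Az}\le\sqrt{\pi/2}\,\norm{z}_2\,\E\norm{A\xi}.
\end{equation}
Second, the unit sphere of any norm on $\R^d$ has a $\frac12$-net of at most
$5^d$ points. Comparing support functions shows that the convex hull of the
net contains half the unit ball. So every vector of norm at most $1$ is the
mean of a distribution on one fixed set of at most $5^d$ vectors of norm $2$.
We call a draw from this distribution a \emph{rounding} of the vector.

\section{Proofs for the Privacy-Preserving Distributions}\label{app:channels}\subsection{Proof of Proposition~\ref{prop:dual}}

Let $\mathcal S$ be the set of tuples
$(t_g,z_g)_{g\in\mathcal G}\in(\R\times\R^d)^{\mathcal G}$ for which some
finite channel $Q$ and some $Q_0$ satisfy
\[
  z_g=\E[Z\mid g],\qquad
  t_g\ge\E[D(Z)\mid g]+\lambda\kl{Q(\cdot\mid g)}{Q_0}\qquad(g\in\mathcal G).
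\]
This set is convex. Indeed, place two channels on disjoint alphabets and mix
them, and their references, with fixed weights. The means, costs and
divergences then mix linearly.

Suppose that (i) fails, so that $(v,\eta g)_{g}\notin\mathcal S$. By
separation in finite dimensions, there is a nonzero tuple $(p_g,u_g)_g$ with
\begin{equation}\label{eq:sep}
  \sum_g\big(p_gt_g-\ip{u_g}{z_g}\big)\ge\sum_g\big(p_gv-\eta\ip{u_g}{g}\big)
  \qquad\text{on }\mathcal S.
\end{equation}
Each $p_g$ is nonnegative, because $t_g$ may be increased freely. If $p_g=0$,
then $u_g=0$. To see this, take the identity channel with a uniform
reference. Its decoder can set $z_g$ arbitrarily without changing the entries
for other inputs. We may therefore normalize so that $\sum_gp_g=1$. Let $G$
have law $p$, and put $m(g):=u_g/p_g$ on its support.

Let $U$ take finitely many values, and let $Q_0$ be its law. Let
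$Q(\cdot\mid g)$ be its conditional law when $p_g>0$, and $Q_0$ otherwise.
For any decoder $z(\cdot)$, inequality~\eqref{eq:sep} reads
\[
  \E\big[D(z(U))-\ip{\E[M\mid U]}{z(U)}\big]+\lambda I(G;U)\ge-\Delta .
\]
Taking the infimum over decoders gives~\eqref{eq:dual}. A constant $U$ shows
that $\Delta\ge0$, since $D^*\ge0$.

For general $U$, take quantizations $U^{(k)}$ by increasing finite partitions
that generate the Borel sets. Then $I(G;U^{(k)})\le I(G;U)$, and
$\E[M\mid U^{(k)}]\to\E[M\mid U]$ almost surely. The function $D^*$ is
nonnegative and lower semicontinuous, so Fatou's lemma
gives~\eqref{eq:dual}.\qed

\subsection{Proof of Theorem~\ref{thm:channel}}

Write $D=D_y$, and define
\[
  \Psi(z):=z+\nabla D(z)=z+\nabla\Phi(y+z)-\nabla\Phi(y).
\]
This is the gradient of a smooth strongly convex function on $\R^d$, so it is
a homeomorphism of $\R^d$. We need three of its properties. The third says
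that $\Psi(z)$ can be recovered in the norm $\norm{\cdot}$ from a noisy copy
of $z$. For the nonlinear map $\Psi$, it plays the role of the dual Sudakov
inequality~\cite{PT}.

\begin{lemma}\label{lem:psi}
There is a Lipschitz map $\widetilde\Psi$ such that, for every $z\in\R^d$:
\begin{enumerate}
\item[(a)] $\norm{z}_2^2\le D^*(\Psi(z))$;
\item[(b)] $\norm{\Psi(z)}\le3\K\norm{z}_2$;
\item[(c)] $\E\|\widetilde\Psi(z+\sqrt\lambda\,\xi)-\Psi(z)\|\le\frac72\K\sqrt\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity and $D(0)=0$ give $\ip{\nabla D(z)}{z}\ge D(z)$. Hence
$D^*(\Psi(z))\ge\ip{\Psi(z)}{z}-D(z)\ge\norm{z}_2^2$, which is (a).

By~\eqref{eq:position} and~\eqref{eq:hess}, we have
$\E\norm{\nabla\Psi(z')\xi}\le2\K$ at every point $z'$. Integrate along the
segment from $0$ to $z$ and use~\eqref{eq:op} to obtain (b).

For (c), put
$\widetilde\Psi(u):=u+\nabla\Phi_{\sqrt{1-\lambda}}(y+u)-\nabla\Phi(y)$.
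Gaussian variances add, so
$\E\widetilde\Psi(z+\sqrt\lambda\,\xi)=\Psi(z)$. By~\eqref{eq:position},
\eqref{eq:hess} and $\lambda\le1/4$, we have
$\E\|\nabla\widetilde\Psi(u)\xi'\|\le(1+2/\sqrt3)\K$ for every $u$.
Fact~\ref{fact:mp} bounds the left side of (c) by
$\frac\pi2(1+2/\sqrt3)\K\sqrt\lambda\le\frac72\K\sqrt\lambda$.
\end{proof}

Let $\mathcal G\subset2\B_*$ be the set of at most $5^d$ vectors used for
rounding in the dual norm. It suffices to establish alternative (i) of
Proposition~\ref{prop:dual} with $v=2\lambda$. That channel leaks at most $2$
and has expected cost at most $2\lambda$. Preceding it by a rounding extends
it to $\B_*$, and by convexity of the divergence all its properties are
preserved.

Suppose instead that alternative (ii) holds, with $G$, $M$ and $\Delta$ as
stated there. We bound $\E\norm{M}$ by degrading $M$ in $J$ steps. Put
$U_0:=G$ and, with fresh Gaussian vectors $\xi_j$, define
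\[
  M_j:=\E[M\mid U_j],\qquad Y_j:=\Psi^{-1}(M_j),\qquad
  U_{j+1}:=Y_j+\sqrt\lambda\,\xi_j .
\]
Then $M_0=M$, and all the $M_j$ and $Y_j$ are bounded.

\paragraph{Each step changes $M_j$ little}
The vector $U_{j+1}$ is a function of $(U_j,\xi_j)$, and
$\E[M\mid U_j,\xi_j]=M_j$. Hence $M_{j+1}=\E[M_j\mid U_{j+1}]$. With
$E_j:=M_j-\widetilde\Psi(U_{j+1})$, it follows that
$M_j-M_{j+1}=E_j-\E[E_j\mid U_{j+1}]$. Lemma~\ref{lem:psi}(c), applied
conditionally on $Y_j$, gives
\begin{equation}\label{eq:step}
  \E\norm{M_j-M_{j+1}}\le2\E\norm{E_j}\le7\K\sqrt\lambda .
\end{equation}

\paragraph{Little remains after $J$ steps}
Let $a_j:=\E\norm{Y_j}_2^2$. Lemma~\ref{lem:psi}(a) and~\eqref{eq:dual} give
\[
  a_j\le\E D^*(M_j)\le\lambda I(G;U_j)+\Delta .
\]
At the start, $I(G;U_0)\le d\log5\le2d$. For later steps, use data processing
and compare with the reference $\mathcal N(0,\lambda\,\mathrm{Id})$:
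\[
  I(G;U_{j+1})\le I(Y_j;U_{j+1})\le\frac{a_j}{2\lambda}.
\]
Thus $a_0\le2d\lambda+\Delta$ and $a_{j+1}\le a_j/2+\Delta$. Since
$2^J\ge2d$, we get $a_J\le\lambda+2\Delta$. Lemma~\ref{lem:psi}(b) then gives
$\E\norm{M_J}\le3\K\sqrt{\lambda+2\Delta}$.

\paragraph{Conclusion}
Combine the last bound with~\eqref{eq:step}, and recall that
$\norm{G}_*\le2$ and $\eta=\sqrt\lambda/(20\K J)$. We obtain
\[
  \Delta+2\lambda=\eta\,\E\ip{M}{G}
  \le2\eta\K\big(7J\sqrt\lambda+3\sqrt{\lambda+2\Delta}\big)
  \le\tfrac7{10}\lambda+\tfrac3{10}\sqrt{\lambda(\lambda+2\Delta)}
  \le\lambda+\tfrac3{10}\Delta .
\]
This is impossible, because $\Delta\ge0$ and $\lambda>0$.\qed

\subsection{Proof of Theorem~\ref{thm:chain}}

\paragraph{Part (a)}
Take the sets $C_k$ of Fact~\ref{fact:mm}. Let $\pi_k(g)$ be a point of $C_k$
nearest to $g$, and put $\pi_{-1}:=0$. Choose $k_*$ with $d\le2^{k_*}<2d$.
For $0\le k\le k_*$, put $\delta_k:=\pi_k(g)-\pi_{k-1}(g)$.

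The remainder $g-\pi_{k_*}(g)$ has Euclidean norm at most
$c_1w(C)2^{-k_*/2}$. Let $\delta_{k_*+1}$ be its rounding at this scale. Then
$\E\sum_k\delta_k=g$. By the triangle inequality, Fact~\ref{fact:mm} and
$\rad(C)\le\sqrt{\pi/2}\,w(C)$, there is a universal $c_2$ such that always
\[
  \sum_{k=0}^{k_*+1}2^{k/2}\norm{\delta_k}_2\le c_2w(C)=W.
\]
As $g$ varies, $\delta_k$ takes at most $\exp(2^{k+1})$ values.

Given the rounding, select level $k$ with probability
$p_k:=2^{-k/2}\norm{\delta_k}_2/W$ and output $Z:=\delta_k/p_k$. With the
remaining probability output $0$. This is possible because
$\sum_k2^kp_k\le1$. The channel is unbiased. At level $k$ we have
$\norm{Z}_2=2^{k/2}W\le2\sqrt d\,W$, and so
$\E[\norm{Z}_2^2\mid g]\le W^2$.

Let $Q_0$ place mass $2^{-k-2}$ uniformly on the possible outputs of level
$k$, and the remaining mass, which is at least $\frac12$, on $0$. Then
\[
  \kl{Q(\cdot\mid g)}{Q_0}\le\E\log\frac1{Q_0(Z)}
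  \le\log2+\E\sum_kp_k\big((k+2)\log2+2^{k+1}\big)\le\log2+4\le5 .
\]

\paragraph{Part (b)}
If $I^*\le5$, use the channel of part (a) with probability $I^*/5$ and
multiply its output by $5/I^*$. Otherwise send a blank, decoded as $0$. This
leaks at most $I^*$ and has second moment at most $5W^2/I^*$. If $I^*>5$,
average $\lfloor I^*/5\rfloor$ independent outputs. This leaks at most $I^*$
and has second moment at most $\rad(C)^2+10W^2/I^*$.

Conversely, let $B^2$ be the worst-case second moment of an admissible
channel. Jensen's inequality gives $B\ge\rad(C)$. Now give the channel the
input $\nabla h_C(\xi)$. Unbiasedness and the Cauchy--Schwarz inequality give
\[
  w(C)=\E\ip{\xi}{\nabla h_C(\xi)}=\E\ip{\E[\xi\mid Z]}{Z}
  \le B\big(\E\norm{\E[\xi\mid Z]}_2^2\big)^{1/2}\le B\sqrt{2I^*}.
\]
The last step is the Donsker--Varadhan bound used in
Appendix~\ref{app:info}. Hence
$B^2\ge\max\{\rad(C)^2,\,w(C)^2/(2I^*)\}$.\qed

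\end{document}
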